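# A short convergence proof for a BFGS trust-region method for nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the global convergence theorem of Yuan, Wei and Lu for their BFGS trust-region method for $g(x)=0$. Two of its hypotheses must be taken in the form in which the original proof uses them: the consistency condition concerns the transposed Jacobian, and the lower bound concerns the smallest eigenvalue of the BFGS matrices rather than their norm. Two examples show that the theorem is false if either hypothesis is read as printed. With these corrections, for twice continuously differentiable $g$ with a bounded level set, one descent inequality gives Q-linear convergence of the residual. The proof uses no Cauchy decrease estimate, no subsequences and no upper bound on the matrices.

**Keywords** Trust region method · BFGS update · Global convergence · Nonlinear equations

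**Mathematics Subject Classification (2000)** 65K05 · 65H10

## 1 Introduction

Let $g:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with Jacobian $\nabla g$. We are concerned with the system

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

and its merit function $\varphi(x)=\frac12\|g(x)\|^2$. Norms are Euclidean or spectral, and we write $g_k=g(x_k)$ and $\varphi_k=\varphi(x_k)$.

Zhang and Wang [11] solve (1.1) by a trust-region method whose radius is tied to the residual. Yuan, Wei and Lu [9] avoid evaluating the Jacobian by taking trial steps from the subproblem

$$\min\ q_k(d)=\tfrac12\|g_k+B_kd\|^2\quad\text{subject to}\quad \|d\|\le c^p\|g_k\|. \tag{1.2}$$

Here $c\in(0,1)$, the integer $p\ge0$ increases until a step is accepted, and $B_k$ comes from the BFGS formula

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k. \tag{1.3}$$

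Their main result [9, Theorem 3.1] says that the method stops or $\|g_k\|\to0$, with no nonsingularity assumption on the Jacobian. Its proof uses four lemmas, including the Cauchy decrease estimate, followed by a contradiction along a subsequence.

The shortest related analysis we know is that of Curtis, Lubberts and Robinson [3], for minimization with exact gradients and a radius proportional to the gradient norm. It avoids subsequences, but needs the Cauchy estimate [2], bounded model Hessians and an induction with two cases for the radius. The recent framework of Rieussec and Bastin [8] also rests on Cauchy decrease.

The proof below does without these ingredients. By convexity, shrinking the radius by a factor $t$ preserves at least the fraction $t$ of the predicted decrease, while the model error is $O(t^2\varphi_k)$. Comparing the two gives the theorem and a linear rate. The convexity device is known from composite optimization (Y. Yuan [10]; Cartis, Gould and Toint [1]). Relative predicted reductions are used by Eisenstat and Walker [4], and comparison with a damped Newton step by Nesterov [6] and by Polyak and Tremba [7]. Our contribution is the resulting proof for this method, together with two counterexamples.

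The counterexamples show that **the theorem of [9] is false as literally printed**. We therefore prove it with two hypotheses corrected to the form that its original proof uses, and we add nothing else. Section 2 recalls the method, Sect. 3 gives the corrected assumptions and the proofs, and Sect. 4 contains the examples.

## 2 The method

Let $d_k^p$ solve (1.2), and put

$$Ared_k(d)=\varphi(x_k+d)-\varphi_k,\qquad Pred_k(d)=q_k(d)-\varphi_k,\qquad r_k^p=\frac{Ared_k(d_k^p)}{Pred_k(d_k^p)}.$$

**Algorithm 1** ([9])

- **Initial:** Choose $\rho,c\in(0,1)$, $\epsilon\ge0$, $x_0\in\mathbb R^n$ and a symmetric positive definite $B_0$. Set $k=p=0$.
- **Step 1:** Stop if $\|g_k\|<\epsilon$ or $g_k=0$.
- **Step 2:** Compute $d_k^p$ from (1.2).
- **Step 3:** If $r_k^p<\rho$, increase $p$ by one and return to Step 2.
- **Step 4:** Set $p_k=p$ and $x_{k+1}=x_k+d_k^p$. Use (1.3) if $y_k^Ts_k>0$, and set $B_{k+1}=B_k$ otherwise.
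- **Step 5:** Increase $k$ by one, reset $p=0$, and return to Step 1.

**Remark** (i) Steps 2 and 3 form the *inner cycle*. Unlike [9], we also allow $\epsilon=0$.

(ii) As is standard, every $B_k$ is symmetric positive definite. Indeed, for $z\ne0$, the first two terms of (1.3) contribute a nonnegative amount to $z^TB_{k+1}z$ by the Cauchy–Schwarz inequality. That amount is zero only if $z$ is parallel to $s_k$, and then the third term is positive.

(iii) If $g_k\neq0$, a short step along $-B_k^{-1}g_k$ lowers $q_k$. Hence $Pred_k(d_k^p)<0$, accepted steps lower $\varphi$, and the relative decrease predicted at the first trial satisfies

$$\theta_k:=1-q_k(d_k^0)/\varphi_k\in(0,1]. \tag{2.1}$$

## 3 Convergence analysis

**Assumption i**

(A) The level set $\Omega=\{x:\varphi(x)\le\varphi_0\}$ is bounded.

(B) $g$ is twice continuously differentiable on an open convex set $\Omega_1\supset\Omega$.

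(C) There is $C\ge0$ such that every trial step computed by the algorithm satisfies

$$\|[\nabla g(x_k)-B_k]^Tg_k\|\le C\|d_k^p\|. \tag{3.1}$$

(D) There is $M_0>0$ such that $\|B_kz\|\ge M_0\|z\|$ for all $k$ and $z$.

Conditions (A) and (B) are those of [9]. The other two differ from the printed ones as follows.

- In [9], (3.1) has no transpose. But it is used in [9, Lemma 3.1] to bound $g_k^T[\nabla g(x_k)-B_k]d$, which requires the transpose. The two forms agree for symmetric Jacobians.
- In [9], (D) reads $M_0\le\|B_k\|\le M$. But it is used to deduce $g_k\to0$ from $B_kg_k\to0$, which a lower bound on the norm does not allow. Theorem 3.2 below covers the printed form.

By (A) and (B), there is $L\ge1$ such that

$$\varphi(x+d)\le\varphi(x)+g(x)^T\nabla g(x)d+L\|d\|^2\qquad(x\in\Omega,\ \|d\|\le\|g_0\|). \tag{3.2}$$

For $\|d\|$ at most some $\delta>0$, this is Taylor's theorem on a compact neighbourhood of $\Omega$ in $\Omega_1$. The pairs $(x,d)$ with $\delta\le\|d\|\le\|g_0\|$ form a compact set, on which the remainder divided by $\|d\|^2$ is continuous and hence bounded. We set

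$$K=2(C+L),\qquad \kappa=c(1-\rho)/K\in(0,1).$$

**Lemma 3.1** *Let Assumption i(A)–(C) hold. At every iterate $x_k$ where Algorithm 1 does not stop, the inner cycle is finite, and*

$$c^{p_k}\ge\kappa\theta_k,\qquad \varphi_{k+1}\le(1-\rho\kappa\theta_k^2)\,\varphi_k. \tag{3.3}$$

*Proof* Consider a trial $d=d_k^p$, and put $t=c^p$. The vector $td_k^0$ is feasible in (1.2) and $q_k$ is convex, so

$$q_k(d)\le q_k(td_k^0)\le(1-t\theta_k)\varphi_k. \tag{3.4}$$

Next, $x_k\in\Omega$ and $q_k(d)\ge\varphi_k+g_k^TB_kd$. Thus (3.2), (3.1) and $\|d\|^2\le2t^2\varphi_k$ give

$$\varphi(x_k+d)-q_k(d)\le(C+L)\|d\|^2\le Kt^2\varphi_k. \tag{3.5}$$

Combining (3.4) and (3.5),

$$r_k^p=1-\frac{\varphi(x_k+d)-q_k(d)}{\varphi_k-q_k(d)}\ge1-\frac{Kt}{\theta_k}.$$

So the trial is accepted whenever $t\le(1-\rho)\theta_k/K$. This threshold is less than $1$, and $t$ runs through $1,c,c^2,\dots$. The cycle therefore ends with $t\ge c(1-\rho)\theta_k/K=\kappa\theta_k$. For the accepted trial, (3.4) gives $\varphi_k-\varphi_{k+1}\ge\rho t\theta_k\varphi_k\ge\rho\kappa\theta_k^2\varphi_k$. ∎

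**Theorem 3.1** *Let Assumption i hold, and put $m=\min\{1,M_0\}$. At every iteration of Algorithm 1 that passes Step 1,*

$$c^{p_k}\ge\kappa m,\qquad \|g_{k+1}\|^2\le(1-\rho\kappa m^2)\|g_k\|^2. \tag{3.6}$$

*In particular, the algorithm either stops after finitely many steps or generates an infinite sequence with $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof* By (D), the vector $v=-mB_k^{-1}g_k$ satisfies $\|v\|\le\|g_k\|$. Hence

$$q_k(d_k^0)\le q_k(v)=(1-m)^2\varphi_k\le(1-m)\varphi_k.$$

Thus $\theta_k\ge m$, and (3.3) gives (3.6). ∎

This completes the proof of the main theorem. Under Assumption i, (3.6) has two further consequences. For small $\epsilon>0$, the method stops after $O(\log(1/\epsilon))$ evaluations of $g$. For an infinite run, $\sum\|s_k\|\le\sum\|g_k\|<\infty$, so the iterates converge to a solution of (1.1).

The argument in [9] first derives $B_kg_k\to0$ from the upper bound on $\|B_k\|$. Lemma 3.1 gives this statement too, so nothing is lost by our choice of (D).

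**Theorem 3.2** *Let Assumption i(A)–(C) hold, and let $\|B_k\|\le M$ for all $k$. Then Algorithm 1 either stops after finitely many steps or generates an infinite sequence with $B_kg_k\to0$. In the latter case, $g_k\to0$ if also $\|B_kg_k\|\ge M_0\|g_k\|$ for some $M_0>0$ and all $k$.*

*Proof* Take $M\ge1$ and $v=-B_kg_k/M^2$. Then $\|v\|\le\|g_k\|$ and $q_k(v)\le\varphi_k-\|B_kg_k\|^2/(2M^2)$. By (2.1) and (3.3),

$$\frac{\|B_kg_k\|^2}{2M^2}\le\theta_k\varphi_k\le\left(\frac{\varphi_0(\varphi_k-\varphi_{k+1})}{\rho\kappa}\right)^{1/2}.$$

In an infinite run the right side tends to zero, since $\{\varphi_k\}$ is decreasing and nonnegative. ∎

For completeness we also prove the local result [9, Theorem 3.2], under its original local hypotheses. The proof is a condensed form of the one given there.

**Assumption ii**

(A) $x_k\to x^*$, where $g(x^*)=0$.

(B) $\|g(x)-g(y)-\nabla g(y)(x-y)\|\le c_0\|x-y\|^2$ for some $c_0>0$ and all $x,y$ near $x^*$.

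(C) $\|g(x)\|\ge c_1\|x-x^*\|$ for some $c_1>1$ and all $x$ near $x^*$.

(D) $\|\nabla g(x_k)-B_k\|=O(\|x_k-x^*\|)$.

**Theorem 3.3** *Let Algorithm 1 generate an infinite sequence satisfying Assumption ii. Then $p_k=0$ for all large $k$, and $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.*

*Proof* Let $k$ be large and put $e_k=\|x_k-x^*\|$, so that $e_k\le\|g_k\|=O(e_k)$. By (B) and (D),

$$\|g(x_k+d)-g_k-B_kd\|=O(e_k^2)\quad\text{uniformly for }\|d\|\le\|g_k\|. \tag{3.7}$$

Since $x^*-x_k$ is feasible for $p=0$, (3.7) gives

$$\|g_k+B_kd_k^0\|\le\|g_k+B_k(x^*-x_k)\|=O(e_k^2).$$

Applying (3.7) again, $\|g(x_k+d_k^0)\|=O(e_k^2)=o(\|g_k\|)$. As $0<-Pred_k(d_k^0)\le\varphi_k$, we get $r_k^0\ge1-\varphi(x_k+d_k^0)/\varphi_k\to1$. So $d_k^0$ is accepted, and (C) gives $c_1e_{k+1}\le\|g_{k+1}\|=O(e_k^2)$. ∎

## 4 Counterexamples

Each example satisfies all the hypotheses printed in [9]. The first also satisfies our (D) and the second our (C), so neither correction suffices alone.

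**Example 1** (The transpose in (C) is needed.) Let $x_0=0$, $\epsilon\le1$ and $g(x)=(1,0)^T+Jx$, where

$$J=\frac15\begin{pmatrix}1&-4\\1&1\end{pmatrix},\qquad B_0=\frac15A,\qquad A=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

The matrix $J$ is invertible, so (A) and (B) hold. Moreover, $B_0$ is positive definite and $(J-B_0)g_0=0$.

By the Lagrange conditions for (1.2), every trial step at $x_0$ has the form

$$d(\mu)=-5(A^2+\mu I)^{-1}Ag_0=-\frac{5}{\mu^2+7\mu+1}\begin{pmatrix}\mu+2\\ \mu-1\end{pmatrix},\qquad\mu\ge0.$$

The norm $\|d(\mu)\|$ decreases with $\mu$, and $\|d(2)\|=5\sqrt{17}/19>1=\|g_0\|$. Feasibility therefore forces $\mu>2$. Since $\varphi$ is convex,

$$\varphi(d(\mu))-\varphi_0\ge g_0^TJd(\mu)=\frac{3\mu-6}{\mu^2+7\mu+1}>0.$$

Every trial is rejected, so the algorithm neither stops nor produces $x_1$.

**Example 2** (The bounds $M_0\le\|B_k\|\le M$ do not suffice.) We use the parameters of the experiments in [9]: $c=0.1$, $\rho=10^{-4}$, $\epsilon=10^{-5}$ and $B_0=I$. Following a familiar device (see, e.g., [5]), we prescribe the iterates and then interpolate. For $k\ge0$ put

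$$t_k=10^{-k-1},\quad h_k=1+t_k^4,\quad u_k=\sum_{j\ge k}t_jh_j,\quad b_0=1,\quad b_{k+1}=\frac{h_k-h_{k+1}}{t_kh_k}.$$

Then $t_k\le u_k\le1.2\,t_k$ and $0<b_k\le1000\,t_k^3\le1$. Let $\chi$ be a smooth function that equals $1$ near $0$ and vanishes outside $[-\frac12,\frac12]$. Define

$$h(u)=1+u^4+\sum_{k\ge0}\Big[t_k^4-u_k^4+(b_k-4u_k^3)(u-u_k)\Big]\chi\!\left(\frac{u-u_k}{t_k}\right).$$

The summands are supported in the disjoint intervals $[0.5\,t_k,1.7\,t_k]$. The $k$th summand and its first two derivatives are uniformly $O(t_k^2)$. Hence $h\in C^2$, $h(u_k)=h_k$, $h'(u_k)=b_k$, and $h(u)=1+u^4$ outside $(0,1)$.

Take $g(u,w)=(h(u),w)^T$ and $x_0=(u_0,0)^T$, so that (A) and (B) hold. We claim that for every $k$,

$$x_k=(u_k,0)^T,\qquad B_k=\operatorname{diag}(b_k,1)=\nabla g(x_k). \tag{4.1}$$

This holds for $k=0$; suppose it holds for $k$. Since $b_k\le1$, the solution of (1.2) is $d_k^p=(-c^ph_k,0)^T$.

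For $p\le k$, the first coordinate of the trial point is at most $1.2\,t_k-10\,t_k<-t_k$. There $h>h_k$, so the trial is rejected.

For $p=k+1$, the trial point is $(u_{k+1},0)^T$, and

$$-Ared_k(d_k^p)\ge h_k-h_{k+1}=0.9999\,t_k^4,\qquad -Pred_k(d_k^p)\le b_kt_kh_k^2\le1000\,h_k^2t_k^4.$$

Thus $r_k^{k+1}>9\cdot10^{-4}>\rho$, and the trial is accepted. Also $y_k^Ts_k>0$, and (1.3) gives $B_{k+1}=\operatorname{diag}(b_{k+1},1)$. This proves (4.1).

Consequently (C) holds with or without the transpose, and $\|B_k\|=1$ for all $k$. Yet the run is infinite and $\|g_k\|=h_k\to1$. No trial point has $u\ge1$, so $h$ can be altered on $(1,\infty)$ to have a zero while remaining $C^2$ and tending to infinity. The failure therefore persists when (1.1) has a solution.
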